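# The optimal cost of approximating probability density functions by Multilevel Monte Carlo and Maximum Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimal sampling cost of recovering a probability density on an interval from a hierarchy of approximate samples, to accuracy $\varepsilon$ in the Kullback-Leibler divergence with probability $1-p$. The hierarchy satisfies the error and cost assumptions of Bierig and Chernov, and the log-density lies in a ball of $H^s$, $s>1/2$. For all rates of the hierarchy, our upper and lower bounds agree up to constant factors, uniformly in small $\varepsilon$ and $p\le 1/8$. The upper bound is attained by a modified Multilevel Monte Carlo Maximum Entropy method. The lower bound holds, in the worst case over the class, for every sequential randomized sampling algorithm. For analytic log-densities the bounds agree up to powers of $|\ln\varepsilon|$.

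*Keywords:* Multilevel Monte Carlo method, Maximum Entropy method, Kullback-Leibler divergence, minimax complexity, robust mean estimation

*2020 MSC:* 65C05, 62G07, 62C20, 65Y20

## 1. Introduction

The Multilevel Monte Carlo (MLMC) method of Heinrich [2] and Giles [3] estimates the mean of a random variable $X$ from approximations $X_1,X_2,\dots$ of increasing accuracy and cost. The density $\rho$ of $X$ is a harder target, since resolving it requires test functions that amplify both the sampling error and the discretization error.

The Maximum Entropy (ME) principle [4] recovers $\rho$ from finitely many moments. Barron and Sheu [5] analysed it for exact samples, and Bierig and Chernov [1] combined it with MLMC. Suppose that a sample of $X_\ell$ costs $N_\ell^\gamma$, that the normalized Legendre polynomials satisfy $\mathbb E(P_k(X_\ell)-P_k(X))^2\lesssim k^\delta N_\ell^{-\beta}$, and that $\ln\rho\in H^s(-1,1)$ with $s>1$. Write $\theta=\gamma/\beta$. The main result of [1], Theorem 5, achieves Kullback-Leibler error $\varepsilon$ with probability $1-p$ at a cost of order

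$$
\begin{cases}
p^{-1}\varepsilon^{-1-\frac{1+\delta}{2s}},&\theta<1,\\
p^{-1}\varepsilon^{-1-\frac{1+\delta}{2s}}(|\ln p|+|\ln\varepsilon|)^2,&\theta=1,\\
p^{-\theta}\varepsilon^{-\theta-\frac{(1+\delta)\theta}{2s}},&\theta>1.
\end{cases}\tag{1}
$$

A mean square bound on $X_\ell-X$ alone gives $\delta=5$, and the experiments in [1] suggest $\delta\approx2$.

The purpose of this article is to find the best possible cost under these hypotheses. For a ball of log-densities in $H^s$, $s>1/2$, and every $\delta\ge2$, we prove that the optimal worst-case sampling cost is of the exact order

$$
\begin{cases}
\varepsilon^{-1-\frac{1+2\theta}{2s}}+|\ln p|\,\varepsilon^{-1-\frac{3\theta}{2s}},&\theta<1,\\
|\ln p|\,\varepsilon^{-1-\frac{3}{2s}}|\ln\varepsilon|^2,&\theta=1,\\
|\ln p|\,\varepsilon^{-\theta-\frac{1+2\theta}{2s}},&\theta>1,
\end{cases}\tag{2}
$$

for small $\varepsilon$ and all $p\le1/8$. For example, when $s=2$, $\beta=2\gamma$, $\delta=5$ and $p$ is fixed, the cost falls from $\varepsilon^{-5/2}$ to $\varepsilon^{-3/2}$. We also find the exact order for $0\le\delta<2$, where a second critical value of $\theta$ can occur. The output of our method is still an ME density, and it exists for every realization of the samples.

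Apart from [1], the closest earlier work is that of Giles, Nagapetyan and Ritter [6]. They prove upper bounds for smoothed MLMC density estimators in pointwise and uniform norms, under weak and strong error assumptions. Two devices used below appear there: a starting level tied to the resolution, and truncated second moments of $X_\ell-X$. Further upper bounds concern parametric expectations [7], numerical smoothing for stochastic differential equations [8], and Banach space valued variables [9]. Chao and Dobriban [10] study pointwise density estimation from perturbed data of a single accuracy. We know of no earlier lower bound for the cost of the present multilevel problem.

Our bias estimate is related to the comparison between the Wasserstein distance and the $H^{-1}$ norm [11]. We use the mean estimator of Lugosi and Mendelson [12], and truncation of rare large summands, a standard tool of robust estimation [13]. The lower bounds apply classical testing inequalities [14] to hierarchies constructed for this purpose.

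Section 2 fixes the model, and Section 3 analyses the sources of error. The estimators are constructed in Section 4 (Theorem 1), and their optimality is proved in Section 5 (Theorem 2).

Throughout, $I=[-1,1]$, $\|\cdot\|$ is the norm of $L^2(I)$, and $\mathcal P_n$ is the space of polynomials of degree at most $n$. Constants hidden in $\lesssim$ and $\sim$ depend only on the fixed parameters of Assumptions 1 and 2. We take $\varepsilon$ sufficiently small in terms of these parameters, $0<p\le1/8$, and $\lambda:=\ln(1/p)$.

## 2. Preliminaries

### 2.1. Multilevel sampling and its cost

**Assumption 1.** *The variable $X$ has a density $\rho$ on $I$, and for a given $B>0$ one of the following holds:*

*(a) $\|\ln(2\rho)\|_{H^s(I)}\le B$ for a given $s>1/2$;*

*(b) $\ln(2\rho)$ extends holomorphically, with modulus at most $B$, to the interior of a given ellipse with foci $\pm1$.*

For $s>1/2$, the space $H^s(I)$ is a Banach algebra embedded in $C(I)$. Hence in both cases $\rho_-\le\rho\le\rho_+$ with fixed positive constants, and in case (a) also $\|\rho\|_{H^s}\lesssim1$.

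The next hypothesis is [1, Assumption 3] with its constants fixed.

**Assumption 2.** *A positive sequence with $1<c\le N_{\ell+1}/N_\ell\le\bar c$ and constants $A,\beta,\gamma>0$, $\delta\ge0$ are given. The real random variables $X_\ell$ satisfy*

$$\mathbb E\big(P_k(X_\ell)-P_k(X)\big)^2\le A\,k^\delta N_\ell^{-\beta},\qquad k,\ell\ge1,\tag{3}$$

*where $P_k$ are the orthonormal Legendre polynomials on $I$. A sample of level $\ell$ is an independent copy of $(X_1,\dots,X_\ell)$ and costs $C_\ell=N_\ell^\gamma$.*

An *algorithm* draws samples one after another. It chooses each level, and when to stop, using the earlier samples and independent random numbers. It then returns a density $\tilde\rho$ on $I$. As in [1], only the cost of the samples is counted.

Consider the algorithms that achieve $\mathbb P(D_{\rm KL}(\rho\|\tilde\rho)<\varepsilon)\ge1-p$ for every joint law satisfying Assumptions 1(a) and 2. The infimum of their worst-case expected costs is denoted by $\operatorname{Comp}_s(\varepsilon,p)$. With 1(b) in place of 1(a), we write $\operatorname{Comp}_{\rm an}(\varepsilon,p)$.

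Our results are expressed through the parameters

$$
\theta=\frac\gamma\beta,\quad \nu=\min\{\delta,2\},\quad \kappa=\max\{2,\,1+\theta,\,\nu\theta\},\quad
\chi=\begin{cases}1+\theta,&\theta=1\ \text{ or }\ \nu\theta=1+\theta,\\0,&\text{otherwise,}\end{cases}
$$

and the function

$$W_R(\varepsilon,p)=\varepsilon^{-1}R^{1+\nu\theta}+\lambda\,R^{1+(1+\nu)\theta}(\varepsilon R)^{-\kappa/2}|\ln\varepsilon|^\chi.\tag{4}$$

For $\delta\ge2$ and $R=\varepsilon^{-1/(2s)}$, this is of the order (2).

We use the following consequence of [12, Theorem 1]. There is an absolute constant $c_0$ such that, given $K\ge c_0\ln(4/p)$ independent copies of a vector $Y$ in a Euclidean space, one can form an estimate $f$ satisfying

$$\|f-\mathbb EY\|^2\le \frac{c_0}{K}\Big(\operatorname{tr}\Sigma+\|\Sigma\|_{\rm op}\ln\frac4p\Big)\tag{5}$$

with probability at least $1-p/2$. Here $\Sigma$ is the covariance of $Y$, which need not be known.

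**Lemma 1.** *For $\ell_0\le\ell\le L$, let $Z_\ell$ be a function of a sample of level $\ell$, with values in a finite-dimensional subspace of $L^2(I)$. Suppose that known numbers $V_\ell>0$ satisfy*

$$\lambda^{-1}\mathbb E\|Z_\ell\|^2+\sup_{\|\psi\|=1}\mathbb E\langle Z_\ell,\psi\rangle^2\lesssim V_\ell .$$

*Then there is an estimator $f$ with $\|f-\sum_\ell\mathbb EZ_\ell\|^2\lesssim\varepsilon$ with probability at least $1-p/2$. Its cost is deterministic and*

$$\lesssim\lambda\Big(\varepsilon^{-1}\Big(\sum_\ell\sqrt{V_\ell C_\ell}\Big)^2+C_L\Big).$$

*Proof.* Put $S=\sum_\ell\sqrt{V_\ell C_\ell}$ and $M_\ell=\lceil\varepsilon^{-1}S\sqrt{V_\ell/C_\ell}\,\rceil$. Let $Y$ be the sum over $\ell$ of independent averages of $M_\ell$ copies of $Z_\ell$. Its covariance satisfies

$$\lambda^{-1}\operatorname{tr}\Sigma+\|\Sigma\|_{\rm op}\lesssim\sum_\ell V_\ell/M_\ell\le\varepsilon.$$

One copy of $Y$ costs at most $\varepsilon^{-1}S^2+\sum_\ell C_\ell\lesssim\varepsilon^{-1}S^2+C_L$. Apply (5) with $K\sim\lambda$. □

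### 2.2. Maximum Entropy method

Let $d(u,v)=u\ln(u/v)-u+v\ge 0$ and $D(g\|\eta)=\int_I d(g,\eta)$. When $g$ and $\eta$ are densities, $D$ equals $D_{\rm KL}$. Let $\mathcal D$ be the closed convex subset of $L^2(I)$ consisting of the densities $g$ with $\rho_-\le g\le\rho_+$.

For $g\in\mathcal D$, the functional $\psi\mapsto\int_I(e^\psi-g\psi)$ is strictly convex and coercive on $\mathcal P_n$. Denote the exponential of its minimizer by $\mathcal M_ng$. The optimality conditions say that $\mathcal M_ng$ and $g$ have the same moments of orders $0,\dots,n$. Thus $\mathcal M_ng$ is the ME density for these moments, cf. [1, (4)] and [5, Lemma 3], and

$$D(g\|\mathcal M_ng)=\min_{\psi\in\mathcal P_n}D(g\|e^\psi).\tag{6}$$

## 3. A priori error analysis

### 3.1. Truncation error

The first lemma is essentially contained in [1, 5]. We include the argument to cover all $s>1/2$.

**Lemma 2.** *Under Assumption 1(a), $D(\rho\|\mathcal M_n\rho)\lesssim n^{-2s}$. Under 1(b), $D(\rho\|\mathcal M_n\rho)\lesssim e^{-c'n}$ for a fixed $c'>0$.*

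*Proof.* If $\psi\in\mathcal P_n$ and $\|\psi\|_{L^\infty}\lesssim1$, then (6) gives $D(\rho\|\mathcal M_n\rho)\lesssim\|\ln\rho-\psi\|^2$. In case (b), Bernstein's approximation theorem supplies a suitable $\psi$.

In case (a), extend $\ln\rho$ boundedly to $F\in H^s(\mathbb R)$ supported in $[-3/2,3/2]$. The even periodic function $F(2\cos t)$ has bounded $H^s$ norm. Its Fourier sum of order $n$ equals $\psi(2\cos t)$ for some $\psi\in\mathcal P_n$. This sum has $L^2$ error $\lesssim n^{-s}$, and it is uniformly bounded because $s>1/2$. □

### 3.2. Estimation error

Estimated moments need not belong to any density. We avoid this difficulty by a projection, which also removes the need for a smallness condition on the error.

**Lemma 3.** *Let $f\in L^2(I)$, let $g$ be its $L^2$ projection onto $\mathcal D$, and put $\tilde\rho=\mathcal M_ng$. Then*

$$D_{\rm KL}(\rho\|\tilde\rho)\lesssim\|f-\rho\|^2+D(\rho\|\mathcal M_n\rho).$$

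*Proof.* Uniformly in $u\in[\rho_-,\rho_+]$, we have $d(u,v)\sim(u-v)^2$ for $v\in[\rho_-/2,2\rho_+]$, and $d(u,v)\sim1+v+|\ln v|$ for all other $v>0$. Consequently,

$$d(u,v)\lesssim(u-u')^2+d(u',v),\qquad u,u'\in[\rho_-,\rho_+],\ v>0.$$

Using this inequality, then (6), then the inequality again, we obtain

$$
D(\rho\|\tilde\rho)\lesssim\|\rho-g\|^2+D(g\|\mathcal M_ng)\le\|\rho-g\|^2+D(g\|\mathcal M_n\rho)\lesssim\|\rho-g\|^2+D(\rho\|\mathcal M_n\rho).
$$

Finally, $\|\rho-g\|\le\|\rho-f\|$ because $\rho\in\mathcal D$. □

### 3.3. Discretization error

We first restate (3) in a form that does not refer to a basis.

**Lemma 4.** *Under Assumption 2, for all $r\ge1$,*

$$\mathbb E\min\{1,r^2|X_\ell-X|^2\}\lesssim r^\nu N_\ell^{-\beta}.$$

*Proof.* For $\delta\ge2$, use (3) with $k=1$.

For $\delta<2$, choose an odd $n\in[r,r+2]$ and let $T_n$ be the Chebyshev polynomial. The polynomial $F(z)=(2T_n(z/2)/(nz))^2$ has degree $2n-2$. It satisfies $F(0)=1$ and $0\le F(z)\le\min\{1,4(nz)^{-2}\}$ for $|z|\le2$. Given $x\in I$ and $y\in\mathbb R$, set

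$$\psi(z)=\frac{(z-y)F(z-x)}{\max\{|x-y|,1/n\}}.$$

Then $\psi(y)=0$ and $|\psi(x)|=\min\{1,n|x-y|\}$. On $I$ we have $|\psi(z)|\le(1+n|z-x|)F(z-x)$, so $\|\psi\|^2\lesssim1/n$. Expanding $\psi$ in Legendre polynomials and applying the Cauchy-Schwarz inequality gives

$$\min\{1,n^2|x-y|^2\}\lesssim\frac1n\sum_{k=1}^{2n-1}(P_k(x)-P_k(y))^2.$$

Insert $x=X$, $y=X_\ell$ and use (3). □

Projecting $X_\ell$ onto $I$ does not increase $|X_\ell-X|$, so it preserves the conclusion of Lemma 4. From here to the end of Section 4.2, $X_\ell$ denotes the projected variable.

Partition $I$ into $R$ cells $K$ of equal length. A finite-dimensional space $\mathcal V$ of Lipschitz functions is said to have *resolution $R$* if

$$\sum_K\Big(\|\psi\|_{L^\infty(K)}^2+R^{-2}\|\psi'\|_{L^\infty(K)}^2\Big)\lesssim R\|\psi\|^2,\qquad\psi\in\mathcal V.\tag{7}$$

We need two examples. Continuous piecewise polynomials of fixed degree on this partition have resolution $R$, by scaling. The space $\mathcal P_n$ has resolution $R=n^2$. This follows from the inequality

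$$\|\psi\|^2_{L^\infty(K)}\lesssim R\|\psi\|_{L^2(K)}^2+R^{-1}\|\psi'\|_{L^2(K)}^2,$$

applied to $\psi$ and $\psi'$, and the Markov inequality $\|\psi'\|\lesssim n^2\|\psi\|$, see [15].

Define $\Phi(x)\in\mathcal V$ by $\langle\Phi(x),\psi\rangle=\psi(x)$ for all $\psi\in\mathcal V$. Then $\mathbb E\Phi(X)=\Pi\rho$ is the orthogonal projection of $\rho$ onto $\mathcal V$. By (7),

$$\|\Phi(x)\|^2\lesssim R,\qquad\|\Phi(x)-\Phi(y)\|^2\lesssim R\min\{1,R^2|x-y|^2\}.\tag{8}$$

Introduce

$$u_\ell=\min\{1,R|X_\ell-X|\},\qquad v_\ell=\min\{1,R|X_\ell-X_{\ell-1}|\},$$

$$\omega_\ell=R^{1+\nu}N_\ell^{-\beta},\qquad a=(\varepsilon R)^{1/2}.$$

In this notation $C_\ell=R^{(1+\nu)\theta}\omega_\ell^{-\theta}$. The $\omega_\ell$ decrease geometrically with bounded ratios, and $\omega_1\gtrsim R$. Hence, for $0<z\le R$, the first level with $\omega_\ell\le z$ has $\omega_\ell\sim z$.

**Lemma 5.** *Fix $\zeta\in(1,2]$ with $\zeta\ge\nu$. For $0<t\le1$ and $z\in\{u_\ell,v_\ell\}$,*

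$$R\,\mathbb E\min\{t,z\}^2\lesssim\omega_\ell t^{2-\zeta},\qquad R\,\mathbb E[z\mathbf 1_{z>t}]\lesssim\omega_\ell t^{1-\zeta}.\tag{9}$$

*If moreover $a<1$ and $\omega_L\le a^\zeta$, then $\|\mathbb E\Phi(X_L)-\Pi\rho\|^2\lesssim\varepsilon$.*

*Proof.* Lemma 4 with $r=R/t$ gives the first bound for $u_\ell$. For $v_\ell$, use $\min\{t,v_\ell\}\le\min\{t,u_\ell\}+\min\{t,u_{\ell-1}\}$. It follows that $R\,\mathbb P(z>t)\lesssim\omega_\ell t^{-\zeta}$. Integrating this tail gives the second bound.

Now let $\psi\in\mathcal V$ with $\|\psi\|=1$. Let $G(x)$ be the supremum of $|\psi'|$ over the cell of $x$ and its neighbours. Since $\rho\le\rho_+$, (7) gives $\mathbb EG(X)^2\lesssim R^2$.

On $\{u_L\le a\}$ we have $|\psi(X_L)-\psi(X)|\le R^{-1}u_LG(X)$. On the complement, (8) bounds this difference by a constant times $R^{1/2}u_L$. Therefore

$$
\begin{aligned}
|\mathbb E[\psi(X_L)-\psi(X)]|&\lesssim\big(\mathbb E\min\{a,u_L\}^2\big)^{1/2}+R^{1/2}\,\mathbb E[u_L\mathbf 1_{u_L>a}]\\
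&\lesssim R^{-1/2}\big((\omega_La^{2-\zeta})^{1/2}+\omega_La^{1-\zeta}\big)\lesssim R^{-1/2}a=\varepsilon^{1/2}.
\end{aligned}
$$

Take the supremum over $\psi$. □

## 4. Accuracy and cost of the multilevel estimators

The main step is to estimate $\Pi\rho$.

**Proposition 1.** *Fix $\vartheta\in(0,1)$. Let Assumptions 1 and 2 hold, and let $\mathcal V$ have resolution $R\le\varepsilon^{-\vartheta}$. There is an estimator $f$, of deterministic cost $\lesssim W_R(\varepsilon,p)$, such that $\|f-\Pi\rho\|^2\lesssim\varepsilon$ with probability at least $1-p$. The constants, and the threshold for $\varepsilon$, may also depend on $\vartheta$.*

The proof occupies Sections 4.1 and 4.2. In both, $\ell_0$ is the first level with $\omega_\ell\le R$, and $L$ is the first level with $\omega_\ell\le a^\zeta$, for an exponent $\zeta$ chosen below. Thus $a<1$, $\omega_{\ell_0}\sim R$, $\omega_L\sim a^\zeta$, and the number of levels used is $\bar L=L-\ell_0+1\lesssim|\ln\varepsilon|$.

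### 4.1. The case $\beta>\gamma$

Here $\theta<1$, $\kappa=2$ and $\chi=0$. We take $\zeta=2$.

The approximations $X_\ell$ need not have bounded densities, and their concentration in a few cells would spoil the dependence on $p$. We find such cells in a pilot run and discard them.

*Pilot run.* Let $\ell_1$ be the first level with $\omega_\ell\le1$, and put $q=8\rho_+/R$. Draw $M_0\sim R(\lambda+\ln R)$ samples of level $\ell_1$. For $\ell_0\le\ell<\ell_1$, let $H_\ell$ be the union of the cells in which $X_\ell$ has empirical frequency at least $2q$. For $\ell\ge\ell_1$, put $H_\ell=\emptyset$.

We claim that, with probability at least $1-p/2$, for all $\ell_0\le\ell<\ell_1$ and all cells,

$$\mathbb P(X_\ell\in K)\ge q\ \text{ if }K\subset H_\ell,\qquad\mathbb P(X_\ell\in K)\le4q\ \text{ otherwise}.\tag{10}$$

By Chernoff's inequalities, each pair $(\ell,K)$ violates (10) with probability at most $e^{-M_0q/3}$. There are $\lesssim R\ln(2R)$ pairs, so the claim holds when the constant in $M_0$ is large enough. Since $R\ln(2R)\lesssim\varepsilon^{-1}$, the pilot costs $M_0C_{\ell_1}\lesssim\lambda\varepsilon^{-1}R^{(1+\nu)\theta}$.

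From now on we condition on a pilot run satisfying (10), and we use fresh samples.

*Variances.* The $1/R$-neighbourhood of a cell contains $X$ with probability at most $q/2$. For $K\subset H_\ell$, (10) therefore gives

$$\mathbb P(X_\ell\in K)\le2\,\mathbb P(X_\ell\in K,\ |X_\ell-X|>1/R).$$

Summing over these cells yields $\mathbb P(X_\ell\in H_\ell)\le2\,\mathbb Eu_\ell^2\lesssim\omega_\ell/R$. Put $Y_\ell=\Phi(X_\ell)\mathbf 1_{X_\ell\notin H_\ell}$. By (8) and (9),

$$\mathbb E\|Y_\ell-\Phi(X)\|^2\lesssim\omega_\ell.\tag{11}$$

Moreover, $\mathbb E\langle Y_\ell,\psi\rangle^2\lesssim1$ for every unit vector $\psi\in\mathcal V$. For $\ell<\ell_1$, the left side is at most $4q\sum_K\|\psi\|^2_{L^\infty(K)}\lesssim1$, by (10) and (7). For $\ell\ge\ell_1$, use (11), $\omega_\ell\le1$ and $\mathbb E\psi(X)^2\le\rho_+$.

Define $Z_{\ell_0}=Y_{\ell_0}$ and $Z_\ell=Y_\ell-Y_{\ell-1}$ for $\ell>\ell_0$. These variables satisfy the hypothesis of Lemma 1 with

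$$V_\ell=\omega_\ell/\lambda+\min\{1,\omega_\ell\}.$$

Since $H_L=\emptyset$, their means sum to $\mathbb E\Phi(X_L)$. Lemmas 1 and 5 give the required accuracy.

*Cost.* As $0<\theta<1$, geometric summation gives

$$\sum_{\ell=\ell_0}^L\big(V_\ell\,\omega_\ell^{-\theta}\big)^{1/2}\lesssim(R^{1-\theta}/\lambda)^{1/2}+1.$$

Also $C_L\lesssim R^{(1+\nu)\theta}a^{-2\theta}\le R^{(1+\nu)\theta}\varepsilon^{-1}$. The total cost is thus

$$\lesssim\varepsilon^{-1}\big(R^{1+\nu\theta}+\lambda R^{(1+\nu)\theta}\big)=W_R(\varepsilon,p).$$

### 4.2. The case $\beta\le\gamma$

No pilot run is needed here. Instead, we discard unusually large level corrections.

Take $\zeta=2$ if $\theta=1$, and $\zeta=\nu$ if $\nu\theta\ge1+\theta$. In the remaining case, fix any $\zeta$ with $\max\{1,\nu\}<\zeta<1+1/\theta$. Put $\eta=1+\theta-\zeta\theta$. In all cases $\kappa=\max\{1+\theta,\zeta\theta\}$, and $\chi\ne0$ exactly when $\eta=0$. Define

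$$
t_\ell=\min\{1,\Lambda\omega_\ell^\theta\},\qquad
\Lambda=\begin{cases}a^{1-\kappa},&\eta\ne0,\\(\bar L/a)^\theta,&\eta=0,\end{cases}
$$

and

$$Z_{\ell_0}=\Phi(X_{\ell_0}),\qquad Z_\ell=\big(\Phi(X_\ell)-\Phi(X_{\ell-1})\big)\mathbf 1_{v_\ell\le t_\ell}\quad(\ell>\ell_0).$$

By (8) and (9), Lemma 1 applies with $V_\ell=\omega_\ell t_\ell^{2-\zeta}$. For $\ell=\ell_0$ this uses $\omega_{\ell_0}\sim R$ and $t_{\ell_0}\sim1$.

Both the cost and the additional bias are controlled by

$$y_\ell:=\Lambda^{-1}\omega_\ell^{1-\theta}t_\ell^{2-\zeta}\le\min\{\Lambda^{-1}\omega_\ell^{1-\theta},\ \Lambda^{1-\zeta}\omega_\ell^{\eta}\}.$$

Indeed, $V_\ell C_\ell=R^{(1+\nu)\theta}\Lambda y_\ell$, and $y_\ell=\omega_\ell t_\ell^{1-\zeta}$ whenever $t_\ell<1$. Inserting the value of $\Lambda$, we find

$$
y_\ell\le\begin{cases}
a\min\{(\omega_\ell/a)^{1-\theta},(\omega_\ell/a)^{\eta}\},&\eta>0,\\
a\,(\omega_\ell/a^\zeta)^{\eta},&\eta<0,\\
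a/\bar L,&\eta=0.
\end{cases}
$$

In the first case $\theta>1$, and in the second $\omega_\ell\gtrsim a^\zeta$ on the levels used. Summation therefore gives

$$
\sum_\ell y_\ell\lesssim a,\qquad\Big(\sum_\ell\sqrt{y_\ell}\Big)^2\lesssim\begin{cases}a,&\eta\ne0,\\a\bar L,&\eta=0.\end{cases}\tag{12}
$$

Nothing is discarded when $t_\ell=1$. Hence (8), (9) and (12) imply

$$\Big\|\sum_\ell\mathbb EZ_\ell-\mathbb E\Phi(X_L)\Big\|\lesssim R^{1/2}\sum_{\ell>\ell_0,\ t_\ell<1}\mathbb E[v_\ell\mathbf 1_{v_\ell>t_\ell}]\lesssim R^{-1/2}\sum_\ell y_\ell\lesssim\varepsilon^{1/2}.$$

Together with Lemmas 1 and 5, this gives the required accuracy. Since $\varepsilon^{-1}=Ra^{-2}$ and $\zeta\theta\le\kappa$, the cost is

$$\lesssim\lambda R^{(1+\nu)\theta}\Big(Ra^{-2}\Lambda\Big(\sum_\ell\sqrt{y_\ell}\Big)^2+a^{-\zeta\theta}\Big)\lesssim\lambda R^{1+(1+\nu)\theta}a^{-\kappa}\bar L^\chi\lesssim W_R(\varepsilon,p).$$

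This completes the proof of Proposition 1. □

### 4.3. The cost of the Maximum Entropy estimator

**Theorem 1.** *Let Assumptions 1 and 2 hold. For sufficiently small $\varepsilon$ and all $p\le1/8$, there is a multilevel estimator $\tilde\rho$ such that $D_{\rm KL}(\rho\|\tilde\rho)<\varepsilon$ with probability at least $1-p$. For every realization of the samples, $\tilde\rho$ is the ME density of $n$ estimated moments. Its cost $\mathcal C$ is deterministic and satisfies the following bounds.*

*(a) Under Assumption 1(a), $n\sim\varepsilon^{-1/(2s)}$ and*

$$\mathcal C\lesssim W_R(\varepsilon,p),\qquad R=\varepsilon^{-1/(2s)}.\tag{13}$$

*(b) Under Assumption 1(b), $n\sim|\ln\varepsilon|$ and*

$$
\mathcal C\lesssim\min\Big\{W_{|\ln\varepsilon|^2}(\varepsilon,p),\ \lambda\,\varepsilon^{-\max\{1,\theta\}}|\ln\varepsilon|^{\tau}\Big\},\qquad
\tau=\begin{cases}1+\delta\theta,&\theta<1,\\3+\delta,&\theta=1,\\(1+\delta)\theta,&\theta>1.\end{cases}\tag{14}
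$$

*Proof.* It suffices to reach an error $\lesssim\varepsilon$, since replacing $\varepsilon$ by a fixed multiple does not change the cost orders. In each case we construct $f$ with $\|f-\rho\|^2\lesssim\varepsilon$ with probability at least $1-p$, and apply Lemmas 2 and 3.

(a) Take $n=R=\lceil\varepsilon^{-1/(2s)}\rceil$, and let $\mathcal V$ consist of the continuous piecewise polynomials of degree $\lceil s\rceil$. The standard approximation estimate gives $\|\rho-\Pi\rho\|^2\lesssim R^{-2s}\le\varepsilon$. Proposition 1 applies because $s>1/2$.

(b) Take $\mathcal V=\mathcal P_n$, where $n\sim|\ln\varepsilon|$ is so large that $\|\rho-\Pi\rho\|^2$ and $D(\rho\|\mathcal M_n\rho)$ are $\lesssim\varepsilon$. Proposition 1 with $R=n^2$ gives the first bound in (14).

For the second bound, use the original, unprojected $X_\ell$ and $\Phi(x)=\sum_{k\le n}P_k(x)P_k$. By (3) and $\rho\le\rho_+$,

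$$\mathbb E\|\Phi(X_\ell)-\Phi(X)\|^2\lesssim V_\ell:=n^{1+\delta}N_\ell^{-\beta},\qquad\mathbb E\|\Phi(X)\|^2\lesssim n.$$

Let $\ell_0$ and $L$ be the first levels with $V_\ell\le n$ and $V_\ell\le\varepsilon$, respectively. Apply Lemma 1 to $\Phi(X_{\ell_0})$ and the differences $\Phi(X_\ell)-\Phi(X_{\ell-1})$. The squared bias is $\lesssim V_L\le\varepsilon$, and the cost is

$$\lesssim\lambda n^{(1+\delta)\theta}\Big(\varepsilon^{-1}\Big(\sum_{\ell=\ell_0}^L V_\ell^{(1-\theta)/2}\Big)^2+\varepsilon^{-\theta}\Big).$$

The square of the sum is $\lesssim n^{1-\theta}$, $|\ln\varepsilon|^2$ or $\varepsilon^{1-\theta}$ for $\theta<1$, $\theta=1$ or $\theta>1$, respectively. This proves (14). □

**Remark 1.** For fixed $p$, the exponent of $1/\varepsilon$ in (13) is strictly smaller than in (1), with two exceptions: $\theta=1$ with $\delta\le2$, and $\theta<1$ with $\delta=0$. For $\theta\le1$ this is immediate. For $\theta>1$, use $\kappa\le2\theta$ and $\varepsilon R<1$ to see that the gain is at least $R^{\theta-1}$, up to logarithms. In the two exceptional cases, Theorem 2 shows that the order of (1) in $\varepsilon$ is already optimal. The bound (14) is never worse than the analytic bound [1, (33)]. In all cases the powers of $1/p$ are replaced by at most one factor $\ln(1/p)$.

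## 5. Lower bounds

We now construct hierarchies in which information about $\rho$ is revealed only at expensive levels.

### 5.1. Two auxiliary results

For $\sigma,\sigma'\in\{\pm1\}^m$, let $h(\sigma,\sigma')$ be the Hamming distance, and let $\sigma^j$ denote $\sigma$ with its $j$th sign reversed.

**Lemma 6.** *Consider joint laws indexed by $\sigma\in\{\pm1\}^m$, with densities $\rho_\sigma\le1$, and let $Q^k_\sigma$ be the law of a sample of level $k$. Suppose that for all $\sigma,\sigma',j,k$,*

$$\|\rho_\sigma-\rho_{\sigma'}\|^2\ge128\,\varepsilon\,h(\sigma,\sigma')/m,\qquad D_{\rm KL}(Q_\sigma^k\|Q^k_{\sigma^j})\le\Delta\,C_k.$$

*If an algorithm has error less than $\varepsilon$ with probability at least $1-p$ under each of these laws, then its largest expected cost $W$ satisfies $W\ge1/(2\Delta)$. If $m=1$, then $W\ge\lambda/(3\Delta)$.*

*Proof.* Let $\mathbf P_\sigma$ be the law of the whole run, including the algorithm's random numbers. By the chain rule, $D_{\rm KL}(\mathbf P_\sigma\|\mathbf P_{\sigma^j})$ is the expected sum of the divergences of the samples drawn. (Apply the chain rule to the first $i$ steps and let $i\to\infty$; cf. [16, Lemma 1].) Hence $D_{\rm KL}(\mathbf P_\sigma\|\mathbf P_{\sigma^j})\le\Delta W$.

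Let $\hat\sigma$ minimize $\|\sqrt{\tilde\rho}-\sqrt{\rho_{\hat\sigma}}\|$. Recall that $\|\sqrt{\rho_\sigma}-\sqrt{\tilde\rho}\|^2\le D_{\rm KL}(\rho_\sigma\|\tilde\rho)$. When the algorithm succeeds, the triangle inequality gives

$$\tfrac14\|\rho_{\hat\sigma}-\rho_\sigma\|^2\le\|\sqrt{\rho_{\hat\sigma}}-\sqrt{\rho_\sigma}\|^2<4\varepsilon,$$

and so $h(\hat\sigma,\sigma)<m/8$. Thus $\mathbb E_\sigma h(\hat\sigma,\sigma)\le m/8+pm\le m/4$.

Let $\bar D$ be the average of $D_{\rm KL}(\mathbf P_\sigma\|\mathbf P_{\sigma^j})$ over $\sigma$ and $j$. Assouad's lemma with Pinsker's inequality [14, Chapter 2] gives

$$\max_\sigma\mathbb E_\sigma h(\hat\sigma,\sigma)\ge\frac m2\Big(1-\sqrt{\bar D/2}\Big).$$

Therefore $\Delta W\ge\bar D\ge1/2$.

If $m=1$, success implies $\hat\sigma=\sigma$. By the Bretagnolle-Huber inequality [14, Chapter 2], the two error probabilities sum to at least $\frac12e^{-\Delta W}$. Hence $\Delta W\ge\ln(1/(4p))\ge\lambda/3$. □

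The second lemma distributes a perturbation of amplitude $\alpha$ over the levels.

**Lemma 7.** *Let $x_\ell=xN_\ell^{-\beta}$ with $x\gtrsim1$, and let $\alpha>0$ be sufficiently small. Let $\Gamma$ be either $\alpha^2$ or $\alpha^\kappa|\ln\alpha|^{-\chi}$. There are a finite set $\mathcal L$ of levels and numbers $\pi_\ell,d_\ell\in(0,1]$, $b_\ell\in(0,1/2]$, $\ell\in\mathcal L$, such that*

$$\sum_\ell\pi_\ell\le\tfrac12,\qquad\sum_\ell\pi_\ell d_\ell b_\ell=\alpha,\qquad\pi_\ell d_\ell^\nu\le x_\ell,\qquad\pi_\ell b_\ell^2x_\ell^\theta\lesssim\Gamma.\tag{15}$$

*Proof.* The levels required below exist because $x_1\gtrsim1$ and the $x_\ell$ decrease geometrically with bounded ratios.

(i) *$\Gamma=\alpha^2$, which includes the case $\theta<1$.* Take one level with $x_\ell\sim1$ and $x_\ell\le1/2$. Put $\pi_\ell=x_\ell$, $d_\ell=1$ and $b_\ell=\alpha/x_\ell$.

(ii) *$\theta>1$ and $\nu\theta<1+\theta$.* Use the same formulas at one level with $x_\ell\sim\alpha$ and $x_\ell\ge2\alpha$. Then $\pi_\ell b_\ell^2x_\ell^\theta\sim\alpha^{1+\theta}$.

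(iii) *$\nu\theta>1+\theta$.* Take one level with $x_\ell\sim\alpha^\nu$ and $x_\ell\ge(4\alpha)^\nu$. Put $\pi_\ell=b_\ell=1/2$ and $d_\ell=4\alpha$. Then $\pi_\ell b_\ell^2x_\ell^\theta\sim\alpha^{\nu\theta}$.

(iv) *$\theta=1$.* Take $\mathcal L=\{\ell:\alpha\le x_\ell\le\alpha^{1/2}\}$, so that $|\mathcal L|\sim|\ln\alpha|$. Put $\pi_\ell=x_\ell$, $d_\ell=1$ and $b_\ell=\alpha/(|\mathcal L|x_\ell)$. Then $\sum\pi_\ell\lesssim\alpha^{1/2}$ and $\pi_\ell b_\ell^2x_\ell=\alpha^2/|\mathcal L|^2$.

(v) *$\theta>1$ and $\nu\theta=1+\theta$.* Fix $1<\nu_1<\nu_2<\nu$ and take $\mathcal L=\{\ell:\alpha^{\nu_2}\le x_\ell\le\alpha^{\nu_1}\}$. Again $|\mathcal L|\sim|\ln\alpha|$. With $\alpha'=2\alpha/|\mathcal L|$, put

$$b_\ell=\tfrac12,\qquad d_\ell=(x_\ell/\alpha')^\theta,\qquad\pi_\ell=\alpha'/d_\ell.$$

For small $\alpha$ we have $d_\ell\le1$ and $\sum\pi_\ell\lesssim\alpha^{(\nu-\nu_2)\theta}$. Finally, $\pi_\ell d_\ell^\nu=x_\ell$ and $\pi_\ell x_\ell^\theta=(\alpha')^{1+\theta}$. □

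### 5.2. Optimality

**Theorem 2.** *For all parameter values in Assumptions 1 and 2, sufficiently small $\varepsilon$, and all $p\le1/8$,*

$$\operatorname{Comp}_s(\varepsilon,p)\sim W_R(\varepsilon,p),\qquad R=\varepsilon^{-1/(2s)},\tag{16}$$

*and*

$$\lambda\,\varepsilon^{-\kappa/2}|\ln\varepsilon|^\chi\lesssim\operatorname{Comp}_{\rm an}(\varepsilon,p)\lesssim\lambda\,\varepsilon^{-\kappa/2}|\ln\varepsilon|^{O(1)}.\tag{17}$$

*Proof.* The upper bounds follow from Theorem 1. For the lower bounds we use the classical estimates [17, Theorem 7.32.2]

$$|P_k(z)|\lesssim(1-z^2)^{-1/4},\qquad|P_k'(z)|\lesssim k(1-z^2)^{-3/4},\qquad|z|<1.\tag{18}$$

*Step 1: the hierarchies.* Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $|\varphi|\le1/2$. For $|t|\le1$, let $\Psi_t$ be the inverse of the map $z\mapsto z+t\int_0^z\varphi$ on $[0,1]$. Then $|\Psi_t(u)-u|\le|t|$, and $\Psi_t$ sends the uniform law to the law with density $1+t\varphi$.

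Let $w=C_*\varepsilon^{1/(2s)}$, and let $m$ be either $1$ or $\lfloor1/w\rfloor$. Choose $m$ disjoint intervals $K_j=[z_j,z_j+w)$ in $[-1/2,1/2]$. Define $\alpha$ and $x_\ell$ by

$$\alpha^2mw\|\varphi\|^2=128\,\varepsilon,\qquad x_\ell=\frac{c_*N_\ell^{-\beta}}{mw^{1+\nu}}.$$

The constants $C_*$ and $c_*$ are fixed in Step 2. Since $s>1/2$, we have $\alpha\to0$ as $\varepsilon\to0$, so Lemma 7 applies.

Let $U$ be uniform on $I$. Independently, let $J$ equal $\ell\in\mathcal L$ with probability $\pi_\ell$, and $\infty$ otherwise. If $U\in K_j$ and $J<\infty$, draw a sign $\xi$ with conditional mean $\sigma_jb_J$, and set

$$X=z_j+w\,\Psi_{\xi d_J}\big((U-z_j)/w\big).$$

In all other cases set $X=U$ and $\xi=0$. Finally, let

$$X_\ell=U\ \text{ for }\ell<J,\qquad X_\ell=X\ \text{ for }\ell\ge J.$$

The density $1+t\varphi$ is affine in $t$. By (15), $X$ therefore has the density

$$\rho_\sigma=\tfrac12(1+g_\sigma),\qquad g_\sigma(z)=\alpha\sum_{j=1}^m\sigma_j\,\varphi\big((z-z_j)/w\big).$$

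These densities satisfy the separation condition of Lemma 6 with equality.

*Step 2: the assumptions hold.* For integers $i\ge0$, scaling gives $\|g_\sigma\|_{H^i}\lesssim\varepsilon^{1/2}w^{-i}$. By interpolation, $\|g_\sigma\|_{H^s}\lesssim C_*^{-s}$, with a constant independent of $C_*$. The power series of $\ln(1+g_\sigma)$ in the Banach algebra $H^s$ now shows that Assumption 1(a) holds for large $C_*$.

If $X_\ell\ne X$, then $J>\ell$, both variables lie in the same $K_j$, and their distance is at most $wd_J$. By (18), (15) and the inequality $\min\{1,z^2\}\le z^\nu$,

$$
\begin{aligned}
\mathbb E(P_k(X_\ell)-P_k(X))^2&\lesssim mw\sum_{i>\ell}\pi_i\min\{1,k^2w^2d_i^2\}\\
&\le k^\nu mw^{1+\nu}\sum_{i>\ell}x_i\lesssim c_*k^\delta N_\ell^{-\beta}.
\end{aligned}
$$

Thus (3) holds for small $c_*$.

*Step 3: information.* A sample of level $k$ is a function of $(U,J,\xi\mathbf 1_{J\le k})$, and this function does not depend on $\sigma$. The divergence between random signs with means $b$ and $-b$ is $b\ln\frac{1+b}{1-b}\le4b^2$ for $b\le1/2$. Hence

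$$D_{\rm KL}(Q^k_\sigma\|Q^k_{\sigma^j})\le2w\sum_{i\le k}\pi_ib_i^2\lesssim w\Gamma x_k^{-\theta}\sim w\Gamma(mw^{1+\nu})^\theta C_k.$$

So Lemma 6 applies with $\Delta\sim w\Gamma(mw^{1+\nu})^\theta$. Recall that $w\sim1/R$.

First take $m=\lfloor1/w\rfloor$ and $\Gamma=\alpha^2\sim\varepsilon$. This gives

$$\operatorname{Comp}_s\gtrsim\varepsilon^{-1}R^{1+\nu\theta}.$$

Next take $m=1$ and $\Gamma=\alpha^\kappa|\ln\alpha|^{-\chi}$. Now $\alpha\sim(\varepsilon R)^{1/2}$ and $|\ln\alpha|\sim|\ln\varepsilon|$, so

$$\operatorname{Comp}_s\gtrsim\lambda R^{1+(1+\nu)\theta}(\varepsilon R)^{-\kappa/2}|\ln\varepsilon|^\chi.$$

These are the two terms of (4), and (16) follows.

*Step 4: the analytic class.* Repeat the construction with $m=1$, using all of $I$ as the single interval. Take $x_\ell=c_*N_\ell^{-\beta}$ and $\alpha^2=768\,\varepsilon$. For $J<\infty$ put $X=\Psi_{\xi d_J}(U)$, where $\Psi_t$ is now the inverse of $z\mapsto z-t(1-z^2)/4$ on $I$. Then

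$$\rho_\sigma(z)=\tfrac12(1+\sigma\alpha z/2).$$

Assumption 1(b) holds for small $\varepsilon$, and $\|\rho_1-\rho_{-1}\|^2=\alpha^2/6=128\,\varepsilon$.

We have $|\Psi_t(u)-u|\lesssim|t|(1-u^2)$, and $1-z^2\sim1-u^2$ for all $z$ between $u$ and $\Psi_t(u)$. Therefore (18) gives

$$|P_k(\Psi_t(u))-P_k(u)|^2\lesssim(1-u^2)^{-1/2}\min\{1,k^2t^2\}.$$

The weight is integrable, so (3) follows as in Step 2. Step 3 gives $\Delta\sim\Gamma=\alpha^\kappa|\ln\alpha|^{-\chi}$, and Lemma 6 proves the lower bound in (17). □

**Remark 2.** Some multilevel methods inspect a coarse sample before deciding whether to refine it, see e.g. [18]. Allow this, and charge each sample the cost of its final level. If $p$ is fixed and either $\delta\ge2$ or $\beta\ge\gamma$, then (16) remains true.

To see this, take $m=\lfloor1/w\rfloor$ and $\Gamma=\alpha^\kappa|\ln\alpha|^{-\chi}$ in Step 1. Reveal $U$ when a sample is started, and reveal $\xi\mathbf 1_{J=i}$ when it reaches level $i$. Since $\mathbb P(J\ge i)\ge1/2$, this step contributes at most $8\pi_ib_i^2$ to $D_{\rm KL}(\mathbf P_\sigma\|\mathbf P_{\sigma^j})$ if $U\in K_j$, and nothing otherwise. Summing over steps, samples and $j$ gives $m\bar D\lesssim\Gamma w^{\nu\theta}W$. The proof of Lemma 6 shows that $\bar D\ge1/2$, whence

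$$W\gtrsim R^{1+\nu\theta}\varepsilon^{-\kappa/2}|\ln\varepsilon|^\chi.$$

In the stated range this is the order of (4).

## 6. Conclusions and discussion

For balls of Sobolev log-densities with $s>1/2$, formula (4) gives the sampling complexity under the hypotheses of [1], including its logarithmic factors and its dependence on the confidence level. An ME density attains this complexity, so the ME form of the output loses nothing in order. For analytic log-densities we have determined the power of $\varepsilon$ and the dependence on $p$ up to powers of $|\ln\varepsilon|$, but not the exact power of $|\ln\varepsilon|$.

The lower bounds concern the worst case over the class. Higher weak convergence rates, or structure such as that used in [8], may permit smaller costs for particular problems. Our estimators use the parameters of the class, and adaptation to unknown smoothness is not treated here. We have counted only the cost of sampling; polynomial-time estimators with the guarantee (5) are available [19].

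## References

[1] C. Bierig, A. Chernov, Approximation of probability density functions by the Multilevel Monte Carlo Maximum Entropy method, J. Comput. Phys. 314 (2016) 661–681.

[2] S. Heinrich, Multilevel Monte Carlo methods, in: Large-Scale Scientific Computing, Lecture Notes in Comput. Sci. 2179, Springer, 2001, pp. 58–67.

[3] M. B. Giles, Multilevel Monte Carlo path simulation, Oper. Res. 56 (2008) 607–617.

[4] E. T. Jaynes, Information theory and statistical mechanics, Phys. Rev. 106 (1957) 620–630.

[5] A. R. Barron, C.-H. Sheu, Approximation of density functions by sequences of exponential families, Ann. Statist. 19 (1991) 1347–1369.

[6] M. B. Giles, T. Nagapetyan, K. Ritter, Multilevel Monte Carlo approximation of distribution functions and densities, SIAM/ASA J. Uncertain. Quantif. 3 (2015) 267–295.

[7] S. Krumscheid, F. Nobile, Multilevel Monte Carlo approximation of functions, SIAM/ASA J. Uncertain. Quantif. 6 (2018) 1256–1293.

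[8] C. Bayer, C. Ben Hammouda, R. Tempone, Multilevel Monte Carlo with numerical smoothing for robust and efficient computation of probabilities and densities, arXiv:2003.05708.

[9] K. Kirchner, F. Nobile, C. Schwab, T. Vanzan, Optimized multilevel Monte Carlo methods in Banach spaces, arXiv:2605.24620.

[10] P. Chao, E. Dobriban, Minimax statistical estimation under Wasserstein contamination, arXiv:2308.01853.

[11] R. Peyre, Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance, ESAIM Control Optim. Calc. Var. 24 (2018) 1489–1501.

[12] G. Lugosi, S. Mendelson, Sub-Gaussian estimators of the mean of a random vector, Ann. Statist. 47 (2019) 783–794.

[13] G. Lugosi, S. Mendelson, Mean estimation and regression under heavy-tailed distributions: a survey, Found. Comput. Math. 19 (2019) 1145–1190.

[14] A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

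[15] C. Schwab, $p$- and $hp$-Finite Element Methods, Oxford University Press, 1998.

[16] E. Kaufmann, O. Cappé, A. Garivier, On the complexity of best-arm identification in multi-armed bandit models, J. Mach. Learn. Res. 17 (2016) 1–42.

[17] G. Szegő, Orthogonal Polynomials, 4th ed., American Mathematical Society, 1975.

[18] A.-L. Haji-Ali, J. Spence, A. Teckentrup, Adaptive multilevel Monte Carlo for probabilities, SIAM J. Numer. Anal. 60 (2022) 2125–2149.

[19] S. B. Hopkins, Mean estimation with sub-Gaussian rates in polynomial time, Ann. Statist. 48 (2020) 1193–1213.
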